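# Energy traces control the Monte Carlo error of parallel tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-reversible parallel tempering (NRPT) is usually analysed under *efficient local exploration*, a model in which every exploration step resamples the energy exactly. We replace this model by an inequality that needs no mixing assumption on the explorers. For every run length, the stationary variance of the estimate of any bounded target expectation is at most a multiple of the sum of two terms. One is essentially the global communication barrier. The other is the first-order variance of the stepping-stone estimate of the log normalizing constant, which depends on the run only through its energies. The multiple is explicit up to a universal constant. On fine schedules with a small probability of skipping a swap, it is universal over all reversible explorers. We also show that the restart rate alone does not control the asymptotic variance, while a second moment of the restart process does. Finally, we bound the time the target marginal needs to converge, from any initialization, once the energies have converged.

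## 1. Introduction

A Markov chain Monte Carlo estimate is useful only if its error can be assessed. On a large or non-Euclidean state space one can inspect only a few statistics, and in general these say nothing about the others. A chain trapped in one of two symmetric modes can have a perfectly mixing log density.

Parallel tempering (PT) [4, 7] runs $N+1$ chains along a path from a tractable reference to the target. It alternates local exploration with swaps between neighbouring chains, and the swaps depend on the states only through a scalar *energy*. The non-reversible variant, NRPT [11, 16], is well understood under *efficient local exploration* (ELE), which makes successive energies independent. In that model the restart rate is about $1/(2+2\Lambda)$ [16] and the target chain mixes in $O(N(1+\Lambda))$ iterations [15], where $\Lambda$ is the global communication barrier (GCB).

On this basis, Surjanovic, Syed, Bouchard-Côté and Campbell [15] recommend energy traces as a convergence diagnostic. They ask whether ELE can be weakened, and they conjecture that the restart rate controls the asymptotic variance. However, ELE excludes the problems for which PT is needed. We observe in Proposition 2.1 that a reversible explorer satisfying ELE turns a reference draw into an exact target draw in one step. The question is therefore what the energies reveal when the explorers cannot equilibrate them, for instance when the modes have temperature-dependent weights.

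**Our contributions.** Let $\hat Z$ be the stepping-stone estimate of the normalizing constant from $T$ iterations of NRPT. Our main result, Theorem 3.2, is a precise form of

$$
\operatorname{Var}\Big(\frac1T\sum_{t=1}^T f(X_t^N)\Big)\ \lesssim\ \|f\|_\infty^2\Big(\frac{1+\Lambda}{T}+\operatorname{Var}(\log\hat Z)\Big).
$$

Both variances refer to the same stationary PT chain, and the last is taken to first order. Thus one scalar statistic of the energies controls all bounded expectations at once. The explorers may be reducible, and we assume no decomposition into modes.

Section 3 also derives a bound that uses only the autocorrelation time of the energy under the explorers. Section 4 shows that the restart conjecture fails without ELE, and proves a corrected form. It then bounds the marginal total variation distance after the energies have burned in. Section 5 discusses practical use and limitations. Proofs of the main results are in the appendices.

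**Related work.** The closest work is [15], whose bounds assume ELE. Spectral gap bounds for reversible PT use a decomposition into modes [9, 17], a specific landscape [14], or the partition function together with gaps of the explorers [12]. These bound the performance of PT by properties of the model. We instead compare different outputs of the algorithm.

In importance sampling it is classical that the variance of the weights governs the error of bounded expectations [8]. Theorem 3.2 is an analogue for PT, whose output is unweighted and whose replicas interact. For simulated tempering, Biron-Lattes, Campbell and Bouchard-Côté [2] bound the asymptotic variance by a second moment of the number of target visits per tour. Their proof uses the independence of tours, which PT lacks. Theorem 4.1(b) is the PT counterpart. For annealing with a single chain, the role of the energy autocorrelation is known through thermodynamic friction [13] and the action of the annealing path [5, 6].

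Our proofs borrow Thomson's principle for electrical networks [3] and forward–backward martingale decompositions [10]. Moving one replica down the schedule while displacing the others is the canonical path used in [17]. The alternation of two reversible kernels is exploited in [1] for other variance comparisons.

## 2. Preliminaries

### 2.1. Annealing

Let $\mathcal X$ be a standard Borel space and $\pi_0$ a reference distribution with a positive density. We identify distributions with their densities. Given an energy $V:\mathcal X\to\mathbb R$ with $Z=\pi_0(e^{-V})<\infty$, let $\pi^{(\beta)}\propto\pi_0e^{-\beta V}$. Fix a schedule $0=\beta_0<\dots<\beta_N=1$ and write $\pi_n=\pi^{(\beta_n)}$, so that **the target is $\pi_N$**. The GCB is

$$
\Lambda=\frac12\int_0^1\mathbb E|V(X_\beta)-V(X'_\beta)|\,d\beta,\qquad X_\beta,X'_\beta\overset{iid}\sim\pi^{(\beta)}.
$$

For $1\le n\le N$ define

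$$
w_n=\frac{\pi_{n-1}}{\pi_n},\qquad d_n=\mathrm{TV}(\pi_{n-1},\pi_n),\qquad 
\chi_n=\max\{\operatorname{Var}_{\pi_n}(w_n),\operatorname{Var}_{\pi_{n-1}}(1/w_n)\}.
$$

Each $w_n$ is a function of $V$, and $d_n\le\sqrt{\chi_n}/2$. Since $\partial_\beta\pi^{(\beta)}=-(V-\pi^{(\beta)}(V))\pi^{(\beta)}$, Jensen's inequality gives $\sum_nd_n\le\Lambda$.

### 2.2. Parallel tempering

Iteration $t$ of NRPT takes $\bar X_{t-1}=(X_{t-1}^0,\dots,X^N_{t-1})$ to $\bar X_t$ in two steps.

1. *Exploration.* Draw $Y_t^n\sim K_n(X_{t-1}^n,\cdot)$ independently for $0\le n\le N$, where $K_n$ is $\pi_n$-invariant.
2. *Communication.* For each $n\ge1$ with $n+t$ even, swap $x=Y_t^n$ and $y=Y_t^{n-1}$ with probability
$$\alpha_n(x,y)=(1-s)\min\{1,w_n(x)/w_n(y)\}.$$

Here $s\in[0,1/2]$ is a probability of skipping a swap. Standard NRPT is the case $s=0$. The distribution $\bar\pi=\pi_0\otimes\dots\otimes\pi_N$ is invariant. Except in Theorem 4.2, we take $\bar X_t\sim\bar\pi$ for all $t\in\mathbb Z$.

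For a real sequence $H=(H_t)$ of functions of the chain, set

$$
\sigma_T^2(H)=\frac1T\max_{|I|\le T}\operatorname{Var}\Big(\sum_{t\in I}H_t\Big),
$$

where $I$ ranges over integer intervals. We write $\sigma_T^2(f)$ when $H_t=f(X_t^N)$. The mean of $T$ consecutive terms has variance at most $\sigma_T^2/T$. As $T\to\infty$, $\sigma_T^2$ converges to the usual asymptotic variance whenever that exists.

ELE, as formulated in [15], says that $K_n(h\circ V)=\pi_n(h\circ V)$ for all $h\ge0$.

**Proposition 2.1.** *If $K_N$ is $\pi_N$-reversible and satisfies ELE, then $\pi_0K_N=\pi_N$.*

*Proof.* The ratio $u=\pi_0/\pi_N$ is a function of $V$, so $K_Nu=1$. Hence $\pi_0K_N(A)=\pi_N(u\,K_N1_A)=\pi_N(1_AK_Nu)=\pi_N(A)$. ∎

### 2.3. The stepping-stone estimator

We read chain $n$ at the iterations in which it is paired with chain $n+1$. For even $T$, the stepping-stone estimator [18] is then

$$
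\hat Z=\prod_{n=0}^{N-1}\ \frac2T\sum_{\substack{1\le t\le T\\ n+t\text{ odd}}}e^{-(\beta_{n+1}-\beta_n)V(X_t^n)}.
$$

Put $g_n^Z=1/w_{n+1}-1$ for $n<N$, put $g_N^Z=0$, and define

$$
G_t=\sum_{n:\ n+t\text{ odd}}g_n^Z(X_t^n).
$$

The first-order term of $\log(\hat Z/Z)$ is $\frac2T\sum_{t=1}^T G_t$. Thus $4\sigma_T^2(G)/T$ measures the variance of $\log\hat Z$ as given by the delta method. It depends on the chain only through its energies.

## 3. Energy traces and Monte Carlo error

### 3.1. Notation and assumptions

The following assumption is in force throughout, and $C$ denotes a universal constant that may change between occurrences.

**Assumption 3.1.** $K_0(x,\cdot)=\pi_0$, each $K_n$ is $\pi_n$-reversible, and $\chi_n\le2$ for all $n$.

The last condition is an overlap requirement. For Gaussian energies it allows rejection rates of $1/2$.

Fix an integer $k\ge1$, which enters only the analysis. Our bound involves three constants, all defined through the energy. The first is a finite-$N$ barrier:

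$$
\Lambda_*=1+\sum_{n=1}^N\eta_n,\qquad \eta_n=2d_n+3\chi_n+4s+2\sum_{i=0}^{k-1}\operatorname{Var}_{\pi_n}(K_n^iw_n).
$$

It satisfies $\Lambda_*\le1+2\Lambda+4sN+(2k+3)\sum_n\chi_n$.

The second measures whether the schedule resolves the slow part of the energy:

$$
\kappa=\prod_{n=1}^N\big(1+\operatorname{Var}_{\pi_n}(K_n^kw_n)\big).
$$

The variance here is the lag-$2k$ autocovariance of $w_n$ under $K_n$. Hence $\kappa=1$ under ELE, and $\kappa\le\exp(\sum_n\chi_n)$ for all explorers.

The third excludes a degeneracy in which equal energies stay frozen and swaps are never skipped. Let $\rho_n(y,y')=1-e^{-(\beta_n-\beta_{n-1})|V(y)-V(y')|}$, and set

$$
m_n=\sup_{\ell\ge1}\ \operatorname*{ess\,inf}_y\int\min\{\rho_n(y,y'),1/\ell\}\,K_{n-1}^{2\ell}(y,dy'),\qquad
\Gamma=1+\max_n\frac{\eta_n(1+\eta_n)}{s+m_n},
$$

with $0/0=0$. Roughly, $\Gamma$ is of order one if $s$ is comparable to the $\eta_n$. It is also of order one if $1/\eta_n$ exploration steps move the energy by a fixed fraction of its spread. The energy has to move, but it need not mix.

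### 3.2. Main result

**Theorem 3.2.** *For all $N,T,k\ge1$ and all bounded measurable $f$,*

$$
\sigma_T^2(f)\le C\kappa\Gamma\,\|f\|_\infty^2\big(\Lambda_*+\sigma_T^2(G)\big).
$$

On fine schedules, the constants can be made independent of the explorers.

**Corollary 3.3.** *Suppose that $\chi_n\le(L/N)^2$ for all $n$, where $L\ge1$ and $N\ge L^2$. If $s=L/(2N)$, then for arbitrary reversible explorers,*

$$
\sigma_T^2(f)\le C\|f\|_\infty^2\big(L+\sigma_T^2(G)\big).
$$

*If instead $s=0$ and $\min_nm_n\ge cL/N$, the same bound holds with $C(1+1/c)$ in place of $C$.*

For a fine, evenly tuned schedule, $L$ is approximately the thermodynamic length $\int_0^1\operatorname{Var}_{\pi^{(\beta)}}(V)^{1/2}d\beta$. This equals $\sqrt\pi\Lambda$ for Gaussian energies. Skipping adds at most $L/2$ to the sum of the rejection rates.

In Theorem 3.2, $\sigma_T^2(G)$ is measured under PT, so the energies may equilibrate through swaps. If they already equilibrate under the explorers, both $\kappa$ and $\Gamma$ disappear, on every schedule allowed by Assumption 3.1.

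**Corollary 3.4.** *Let $\tau\ge1$. Suppose that $\sum_{i\ge0}\operatorname{Var}_{\pi_n}(K_n^ih)\le\tau\operatorname{Var}_{\pi_n}(h)$ for $h=w_n$ when $n\ge1$, and for $h=1/w_{n+1}$ when $n<N$. Then*

$$
\sigma_T^2(f)\le C\|f\|_\infty^2\Big(1+\Lambda+sN+\tau\sum_n\chi_n\Big).
$$

ELE gives $\tau=1$. When $\sum_n\chi_n$ is of order $\Lambda^2/N$, standard NRPT therefore has variance $O(1+\Lambda)$ as soon as $N\gtrsim\tau\Lambda$.

### 3.3. Proof strategy

We compare PT with an electrical network for a single replica. First, we project the solution of a Poisson equation for $G$ onto functions of one coordinate. This gives a flow whose cost is controlled by $\sigma_T^2(G)$. Adding the flow that follows the annealing path cancels every intermediate source, and leaves a unit flow from the target to the reference. This cancellation is what singles out the stepping-stone statistic.

Next, a maximum principle converts the unit flow into a flow for any bounded $f$. Finally, we lift that flow back to the interacting chain. The lift displaces each of the other replicas by one chain, and $\kappa$ is the price of this displacement.

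## 4. Restarts and marginal convergence

### 4.1. Restarts and the asymptotic variance

A *tour* is the life of one replica. It begins with a draw from $K_0$, continues through explorations and swaps, and ends when $K_0$ replaces it. A *visit* is a time $t$, with $N+t$ odd, at which the tour occupies chain $N$. A *restart* is the first visit of a tour. Let $v_j(I)$ be the number of visits of tour $j$ during $I$, and put

$$
R_T=\frac1T\max_{|I|\le T}\mathbb E\sum_jv_j(I)^2 .
$$

This quantity depends only on the swap decisions.

**Theorem 4.1.**

*(a) We have $R_T\le C\kappa\Gamma(\Lambda_*+\sigma_T^2(G))$. Under the hypothesis of Corollary 3.4, we also have $R_T\le C(1+\Lambda+sN+\tau\sum_n\chi_n)$.*

*(b) Suppose that $V$ is bounded below, and let $R_\infty=\liminf_TR_T$. Then $\Lambda_*\le C\Gamma R_\infty$, and every bounded $f$ satisfies*

$$
\limsup_{T\to\infty}\sigma_T^2(f)\le C\kappa\Gamma\|f\|_\infty^2R_\infty .
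$$

The last bound is sharp up to the factor $C\kappa\Gamma$. Attach to each reference draw an independent random sign, which the other explorers never change. The resulting *signed model* on $\mathcal X\times\{\pm1\}$ has the same energies and the same constants. In it, $R_T$ is exactly $\sigma_T^2$ of the sign recorded at visits.

Under ELE the number of visits per restart is geometric, so $R_\infty$ is of the order of the inverse restart rate. Example 5.1 shows that in general it can be arbitrarily larger.

### 4.2. Convergence after the energies have burned in

For $t\ge T$, the *record* consists of the energies $V(Y_j^n)$ of all chains and all swap decisions, for $t-T<j\le t$. Let $\delta_{t,T}(\bar\mu)$ be the total variation distance between its laws under $\bar X_0\sim\bar\mu$ and under $\bar X_0\sim\bar\pi$.

**Theorem 4.2.** *For every initial distribution $\bar\mu$ and all $t\ge T\ge2$,*

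$$
\mathrm{TV}\big(\mathrm{Law}_{\bar\mu}(X_t^N),\pi_N\big)\le\delta_{t,T}(\bar\mu)+3\sqrt{(N+1)R_T/T}.
$$

By Theorem 4.1(a), the second term is controlled by the energies. Under ELE the first term vanishes. If also $s=0$ and $\sum_n\chi_n=O(1+\Lambda)$, we recover the marginal mixing time $O(N(1+\Lambda))$ of [15] at fixed accuracy. Theorem 4.2 does not recover its geometric dependence on the accuracy.

## 5. Practical guidance and discussion

The results suggest two changes to current diagnostics.

1. Monitor the scalar $G_t$, which combines the energies of all chains, and assess its long-run variance rather than its lag-one correlation.
2. Report the squared visit counts in $R_T$ together with the number of restarts.

### 5.1. Discussion on guidelines

**Example 5.1.** Let $\mathcal X=\{0,1\}$, $\pi_0(1)=\epsilon<1/2$ and $\pi_N(1)=1/2$. Let $K_n$ be the identity for $n\ge1$. Then $\Lambda=1/2-\epsilon$.

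For odd $t$, the states $Y_t^0,Y_t^1,Y_{t+1}^2,\dots,Y^N_{t+N-1}$ have joint law $\bar\pi$, by Appendix C.1. So the draw $Y_t^0$ equals $0$ and travels directly to the target with probability

$$
\pi_0(0)\prod_n\frac{1-s}{w_n(0)}=\frac{(1-s)^N}2 .
$$

The restart rate is thus at least $(1-s)^N/4$.

In an interval of even length $T$, tours in state $1$ make $T/4$ visits on average. The expected number of such tours is at most $N+1+\epsilon T$. Cauchy–Schwarz gives $R_\infty\ge1/(16\epsilon)$.

As $\epsilon\to0$ with $sN$ bounded, the signed model therefore has unbounded asymptotic variance, although $\Lambda$ and the inverse restart rate stay bounded. Fine schedules with equal increments of $\arcsin\sqrt{\pi_n(1)}$ satisfy the hypothesis of Corollary 3.3 with $L=2$. Hence the term $\sigma_T^2(G)$ cannot be dropped.

Our inequalities concern true stationary variances. A mode that a run has never found can inflate $\sigma_T^2(G)$ without affecting an estimate of it from that run. Theorem 3.2 reduces error assessment to one scalar, but does not remove this difficulty.

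### 5.2. Summary and future work

Up to the barrier and the factor $\kappa\Gamma$, no bounded target expectation is harder for NRPT to estimate than the log normalizing constant. We do not know whether $\kappa$ and $\Gamma$ are necessary in Theorem 3.2. We also leave open the extension to non-reversible explorers and to unbounded $f$.

## Appendix A. A network for one replica

For a self-adjoint contraction $P$, write $\mathcal D_P(h)=\|h\|^2-\|Ph\|^2$. Norms and inner products are those of the relevant invariant distribution. Fix $T$, put $\lambda=1-1/T$, and define

$$
\hat K_0=0,\qquad \hat K_nh=\lambda K_nh+(1-\lambda)\pi_n(h)\quad(n\ge1),
$$

$$
\omega_n=\Big|\frac1{\pi_n}-\frac1{\pi_{n-1}}\Big|+\eta_n\Big(\frac1{\pi_n}+\frac1{\pi_{n-1}}\Big).
$$

A *flow* with source $g=(g_n)_{n=0}^N$, where $g_n\in L^2(\pi_n)$, consists of functions $a_n,b_n\in L^2(\pi_n)$ and signed densities $J_n$. We require $J_0=J_{N+1}=0$ and

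$$
a_n-\hat K_nb_n=\frac{J_{n+1}}{\pi_n}+g_n,\qquad \hat K_na_n-b_n=\frac{J_n}{\pi_n},\qquad 0\le n\le N.\tag{1}
$$

Informally, $a_n$ moves down, $b_n$ moves up, and $J_n$ is the net flux from chain $n$ to chain $n-1$. The *cost* is the quadratic form

$$
\mathcal C=\sum_{n=0}^N\big[\mathcal D_{\hat K_n}(a_n)+\mathcal D_{\hat K_n}(b_n)\big]+\sum_{n=1}^N\int J_n^2\,\omega_n .
$$

Let $\operatorname{Res}(g)$ be the infimum of the costs of flows with source $g$. For a single function $f$, $\operatorname{Res}(f)$ refers to the source $(0,\dots,0,f)$.

We will use the bounds

$$
\pi_{n-1}(|w_n-1|)\le2d_n+\chi_n,\qquad \pi_n(|1/w_n-1|)\le2d_n+\chi_n.\tag{2}
$$

Both follow from $u|u-1|\le|u-1|+(u-1)^2$.

**Lemma A.1.** $\Lambda_*\le\operatorname{Res}(1)\le2\operatorname{Res}(g^Z)+10\Lambda_*$.

*Proof.* For a flow with source $1$, integrating (1) shows that $\int J_n=1$ for $1\le n\le N$ and that $\pi_0(a_0)=1$. Cauchy–Schwarz then gives $\|a_0\|^2\ge1$ and $\int J_n^2\omega_n\ge2\eta_n$. This proves the lower bound.

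The choice $a_n=1$, $b_n=0$, and $J_n=\pi_n$ for $1\le n\le N$, is a flow with source $(-g_0^Z,\dots,-g^Z_{N-1},1)$. By (2), its cost is

$$
1+\sum_n\int\pi_n^2\omega_n\le1+\sum_n\big[2d_n+\chi_n+\eta_n(2+\chi_n)\big]\le5\Lambda_*.
$$

Adding any flow with source $g^Z$ gives a flow with source $1$. ∎

**Lemma A.2 (maximum principle).** *For bounded $f$, $\operatorname{Res}(f)\le\|f\|_\infty^2\operatorname{Res}(1)$.*

*Proof.* Define $\nu_n$ by $2/\nu_n=\omega_n+1/\pi_n+1/\pi_{n-1}$, so that $0<\nu_n\le\min(\pi_{n-1},\pi_n)$. Consider the equations $b_0=0$, $a_N=\hat K_Nb_N+f$ and, for $1\le n\le N$,

$$
\begin{aligned}
b_n&=\Big(1-\frac{\nu_n}{\pi_n}\Big)\hat K_na_n+\frac{\nu_n}{\pi_n}\hat K_{n-1}b_{n-1},\\
a_{n-1}&=\frac{\nu_n}{\pi_{n-1}}\hat K_na_n+\Big(1-\frac{\nu_n}{\pi_{n-1}}\Big)\hat K_{n-1}b_{n-1}.
\end{aligned}
$$

For $u=(a,b)$ they read $u=Mu+e_f$, where $e_f$ places $f$ in the component $a_N$. Here $M$ is a sub-Markov kernel on a disjoint union of copies of $\mathcal X$, one for each component. Its walk is killed when it moves towards the copy $b_0$.

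From any point, within $N+1$ steps the walk enters a $b$-copy or is killed. Each step resamples the state from the current $\pi_n$ with probability $1-\lambda>0$. After resampling in the copy $b_n$, the walk moves towards $b_{n-1}$ with probability $\int\nu_n>0$. Hence $\|M^{2N+1}\|_\infty<1$. The solution $u^f=\sum_{i\ge0}M^ie_f$ is therefore bounded, and $|u^f|\le\|f\|_\infty u^1$.

With $J_n=\nu_n(\hat K_na_n-\hat K_{n-1}b_{n-1})$, this solution is a flow with source $f$. Put $h_n^+=a_n+\hat K_nb_n$ and $h_n^-=\hat K_na_n+b_n$. Then

$$
h_n^--h_{n-1}^+=\frac{2J_n}{\nu_n}-\frac{J_n}{\pi_n}-\frac{J_n}{\pi_{n-1}}=\omega_nJ_n .
$$

Let $u'=(a',b',J')$ be any flow with source $f$. Self-adjointness gives

$$
\langle h_n^+,a_n'-\hat K_nb'_n\rangle-\langle h_n^-,\hat K_na'_n-b'_n\rangle
=\langle a_n,(I-\hat K_n^2)a'_n\rangle+\langle b_n,(I-\hat K_n^2)b'_n\rangle .
$$

Sum over $n$ and apply (1) to $u'$. For the bilinear form of $\mathcal C$, we obtain

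$$
\mathcal C(u^f,u')=\langle f+2\hat K_Nb_N^f,\ f\rangle.\tag{3}
$$

The right side does not depend on $u'$, so $\mathcal C(u')=\mathcal C(u^f)+\mathcal C(u'-u^f)$. Thus (3) equals $\operatorname{Res}(f)$. The claim follows from $|b_N^f|\le\|f\|_\infty b_N^1$. ∎

## Appendix B. From parallel tempering to flows

### B.1. One swap

Fix $n$, with $x$ in chain $n$ and $y$ in chain $n-1$. Write $F^\dagger(x,y)=F(y,x)$ and $\nabla F=F-F^\dagger$. Define

$$
p(x,y)=\pi_n(x)\pi_{n-1}(y),\qquad\gamma=p\alpha_n=(1-s)\min(p,p^\dagger),\qquad \Omega=\frac2\gamma-\frac1p-\frac1{p^\dagger}.
$$

Then

$$
\Omega=\Big|\frac1p-\frac1{p^\dagger}\Big|+\frac{2s}{(1-s)\min(p,p^\dagger)}.\tag{4}
$$

The swap kernel $S$ acts separately on each orbit $\{(x,y),(y,x)\}$. Direct calculation on these two points gives

$$
(I-S)F=\frac\gamma p\nabla F,\qquad\nabla(I+S)F=\gamma\Omega\nabla F,\qquad \mathcal D_S(F)=\frac12\iint\gamma^2\Omega(\nabla F)^2.\tag{5}
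$$

Set $c=p\Omega$. By (4), $c(x,y)\ge|1-w_n(y)/w_n(x)|+2s\ge\rho_n(x,y)+2s$.

**Lemma B.1.** *For $x\in\mathcal X$ and $\varphi\in L^2(\pi_{n-1})$, let $Q=\pi_{n-1}(c(x,\cdot)\varphi^2)+\mathcal D_{K_{n-1}}(\varphi)$. Then*

$$
\pi_n(x)\,\omega_n(x)\,\pi_{n-1}(\varphi)^2\le C\Gamma Q .
$$

*Proof.* Abbreviate $\pi=\pi_{n-1}$, $K=K_{n-1}$, $w=w_n$ and $\eta=\eta_n$. We may assume that $\eta>0$ and $\Gamma<\infty$.

Let $Y\sim\pi$ and $Y'\sim K^{2\ell}(Y,\cdot)$. The function $\rho=\min(\rho_n,1/\ell)$ is a pseudometric. Also,
$$\mathbb E(\varphi(Y)-\varphi(Y'))^2=2\langle\varphi,(I-K^{2\ell})\varphi\rangle\le2\ell\,\mathcal D_K(\varphi).$$
Therefore

$$
\begin{aligned}
\mathbb E[\varphi(Y)^2\rho(Y,Y')]&\le\mathbb E[\varphi(Y)^2\rho(x,Y)]+2\,\mathbb E[\varphi(Y')^2\rho(x,Y')]+\tfrac2\ell\,\mathbb E(\varphi(Y)-\varphi(Y'))^2\\&\le4Q.
\end{aligned}
$$

So $m_n\|\varphi\|^2\le4Q$. We also have $2s\|\varphi\|^2\le Q$. Hence $\|\varphi\|^2\le Q/m$, where $m=(s+m_n)/5$.

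Let $u=w(x)$, so that $\pi_n(x)\omega_n(x)=(|1-u|+\eta(1+u))/u$.

*Case $u\ge1/2$.* Take $A=\{|w-1|\le|1-u|/2\}$. On $A$ we have $c(x,\cdot)\ge|1-u|/(2u)$. By (2) and Markov's inequality, $|1-u|\,\pi(A^c)\le2\eta$. Splitting $\pi(\varphi)$ over $A$ and $A^c$ and using Cauchy–Schwarz gives

$$
\frac{|1-u|}{u}\pi(\varphi)^2\le4Q+8\eta\|\varphi\|^2 .
$$

The remaining term is at most $3\eta\|\varphi\|^2$.

*Case $u<1/2$.* Take $A=\{w\ge3u/2\}$. On $A$ we have $c(x,\cdot)\ge w/(3u)$. Since $\pi(1/w)=1$, it follows that $\pi(\varphi1_A)^2\le\pi(w\varphi^21_A)\le3uQ$. Moreover,
$$\pi(A^c)\le\tfrac32u\,\pi_n(w<3/4)\le6ud_n\le3u\eta.$$
Thus $\pi(\varphi)^2\le6u(Q+\eta\|\varphi\|^2)$.

In both cases the quantity to be bounded is at most $C(1+\eta)(1+\eta/m)Q\le C\Gamma Q$. ∎

### B.2. Projection of the Poisson equation

**Proposition B.2.** *Let $g_n\in L^2(\pi_n)$ have mean zero, and put $H_t=\sum_{n:\,n+t\text{ odd}}g_n(X_t^n)$. Then*

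$$
\operatorname{Res}(g)\le C\Gamma\Big(\sigma_T^2(H)+\sum_{n<N}\|g_n\|^2\Big).
$$

*Proof.* Let $\bar K=K_0\otimes\dots\otimes K_N$, and let $S_t$ be the communication kernel of iteration $t$. Both are self-adjoint on $L^2(\bar\pi)$. Regard $H_t$ as a function of $\bar X_t$, and define
$$F_t=\sum_{j\ge0}\lambda^j\,\mathbb E[H_{t-j}\mid\bar X_t=\cdot\,].$$
These functions have mean zero and period two in $t$. They satisfy

$$
F_t=\lambda S_t\bar KF_{t-1}+H_t.\tag{6}
$$

*Step 1: total dissipation.* Put $D_1=\sum_{t=0}^1\mathcal D_{\lambda\bar K}(F_t)$ and $D_2=\sum_{t=0}^1\mathcal D_{S_t}(\lambda\bar KF_{t-1})$. By (6) and periodicity,

$$
D_1+D_2=\sum_{t=0}^1\big(\|F_t\|^2-\|F_t-H_t\|^2\big)=\sum_{t=0}^1\sum_{j\in\mathbb Z}\lambda^{|j|}\,\mathbb E[H_tH_{t+j}].
$$

Let $\zeta$ be independent of the chain, with $\mathbb P(\zeta>j)=\lambda^j$ for $j\ge0$. Expanding the squares shows that

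$$
T(D_1+D_2)=\sum_{t=0}^1\mathbb E\Big(\sum_{j=0}^{\zeta-1}H_{t+j}\Big)^2 .
$$

Cut each inner sum into $\lceil\zeta/T\rceil$ blocks of length at most $T$. Since $\lambda^T\le e^{-1}$, we have $\mathbb E\lceil\zeta/T\rceil^2\le4$. Therefore $D_1+D_2\le8\sigma_T^2(H)$.

*Step 2: the flow.* Let $\Pi_n$ be conditional expectation given coordinate $n$, and $\Pi_{n-1,n}$ conditional expectation given coordinates $n-1$ and $n$. Set $a_n=\Pi_nF_t$ for $n+t$ odd and $b_n=\Pi_nF_t$ for $n+t$ even. On these centred functions, $\hat K_n=\lambda K_n$.

For $n\ge1$ and $n+t$ even, let $U_n=\Pi_{n-1,n}\lambda\bar KF_{t-1}$ and $\varphi_n=(I-S)U_n$. By (6),

$$
\varphi_n=\lambda\bar K\,\Pi_{n-1,n}F_{t-1}-\Pi_{n-1,n}F_t+g_{n-1}(y).\tag{7}
$$

By (5), $p\varphi_n$ is antisymmetric. We may therefore define

$$
J_n=\pi_n\,\Pi_n\varphi_n=-\pi_{n-1}\,\Pi_{n-1}\varphi_n .
$$

Projecting (7) onto each coordinate gives
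$$\frac{J_n}{\pi_n}=\hat K_na_n-b_n,\qquad \frac{J_n}{\pi_{n-1}}+g_{n-1}=a_{n-1}-\hat K_{n-1}b_{n-1}.$$
At the iterations where chain $N$ or chain $0$ is unpaired, (6) gives $a_N=\hat K_Nb_N+g_N$ and $b_0=0$. Thus (1) holds.

*Step 3: the cost.* On mean-zero functions, the projections onto disjoint sets of coordinates are mutually orthogonal. They commute with $\bar K$, and the projections onto the pairs of iteration $t$ commute with $S_t$. Hence

$$
\sum_n\big[\mathcal D_{\hat K_n}(a_n)+\mathcal D_{\hat K_n}(b_n)\big]\le D_1,\qquad\sum_n\mathcal D_S(U_n)\le D_2 .
$$

Since $\mathcal D_P(Ph)\le\mathcal D_P(h)$, the same orthogonality and (7) give

$$
\sum_n\mathcal D_{\lambda\bar K}(\varphi_n)\le6D_1+3\sum_{n<N}\|g_n\|^2 .
$$

Apply Lemma B.1 to $\varphi_n(x,\cdot)$ and integrate against $\pi_n$. We have $\iint p^2\Omega\varphi_n^2=2\mathcal D_S(U_n)$ by (5). We also have $\|\lambda\bar K\varphi_n\|\le\|K_{n-1}\varphi_n\|$, where $K_{n-1}$ acts on $y$. It follows that

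$$
\int J_n^2\omega_n\le C\Gamma\big[2\mathcal D_S(U_n)+\mathcal D_{\lambda\bar K}(\varphi_n)\big].
$$

Summing over $n$ and using Step 1 completes the proof. ∎

## Appendix C. From flows to parallel tempering

### C.1. Reordering the updates

An *update* is the exploration of one chain or the attempted swap of one pair. Updates of disjoint chains commute. Starting from a sufficiently early time, we may therefore generate the process in any deterministic order that respects time on each chain. Each update is $\bar\pi$-reversible. So in any such order, the successive configurations form a Markov chain with all marginals equal to $\bar\pi$.

Suppose that an update with kernel $P$ takes $\xi$ to $\xi'$. A *martingale term* for this update is a variable

$$
(A-PB)(\xi)-(PA-B)(\xi')=[A(\xi)-PA(\xi')]+[B(\xi')-PB(\xi)],
$$

with $A,B\in L^2$. Its *size* is $\mathcal D_P(A)+\mathcal D_P(B)$.

The first bracket is a backward martingale difference, of variance $\mathcal D_P(A)$. The second is a forward martingale difference, of variance $\mathcal D_P(B)$. This has two consequences.

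- A sum of martingale terms for distinct updates has second moment at most twice the sum of their sizes.
- Suppose that $A$ and $B$ depend only on the updated coordinates, and $W$ only on the others. Multiplying by $W$ gives another martingale term, whose size is multiplied by $\bar\pi(W^2)$.

Call $(n,t)$ a *site* if $n+t$ is odd. Assign to it the following updates, in this order:

1. the exploration of chain $n$ in iteration $t+1$;
2. the swap of chains $n-1$ and $n$ in iteration $t+1$, if $n\ge1$;
3. the exploration of chain $n$ in iteration $t+2$.

Every update belongs to exactly one site. We process the sites by increasing $n+t$ and, for fixed $n+t$, by decreasing $n$. This order respects time on each chain. When site $(n,t)$ is reached, chain $n$ holds $X_t^n$, and each chain $j>n$ holds $Y^j_{n+t-j+2}$.

Put $\tilde w_j=K_j^{2k-1}w_j$ and

$$
W_{n,t}=\prod_{j=n+1}^N\tilde w_j\big(Y^j_{n+t-j+2}\big).
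$$

The factors are independent, so $\mathbb EW_{n,t}^2\le\kappa$.

**Lemma C.1.** *If each $h_n\in L^2(\pi_n)$ has mean zero, then for every $t$,*

$$
\Big\|\sum_{n:\,n+t\text{ odd}}W_{n,t}\,h_n(X_t^n)\Big\|^2\le\kappa\sum_n\|h_n\|^2 .
$$

*Proof.* When site $(n,t)$ is reached, $X_t^n$ is independent of the states in the chains above $n$. The next swap of chains $n+1$ and $n+2$ occurs after the explorations of iteration $t+1$. So for $n'\ge n+2$, the variables $W_{n,t}$, $W_{n',t}$ and $X_t^{n'}$ are functions of those states and of fresh randomness. They are jointly independent of $X_t^n$. The summands are therefore orthogonal, and the $n$th has second moment at most $\kappa\|h_n\|^2$. ∎

### C.2. The cost of a forced swap

**Lemma C.2.** *In the notation of Appendix B.1, let $\mu(x,y)=J(x)\pi_{n-1}(y)$, where $\int J^2(1/\pi_n+1/\pi_{n-1})<\infty$. Then $(\mu/p)(\xi)-(\mu^\dagger/p)(\xi')$ is a martingale term for the swap. Its size is at most*

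$$
\int J^2\Big[\Big|\frac1{\pi_n}-\frac1{\pi_{n-1}}\Big|+(2d_n+3\chi_n+4s)\Big(\frac1{\pi_n}+\frac1{\pi_{n-1}}\Big)\Big].
$$

*Proof.* We must solve

$$
(I-S)(A+B)=(\mu-\mu^\dagger)/p,\qquad(I+S)(A-B)=(\mu+\mu^\dagger)/p.
$$

By (5), the first equation holds if $\nabla(A+B)=(\mu-\mu^\dagger)/\gamma$. We give $A+B$ mean zero on each orbit. The second equation holds if the orbit mean of $A-B$ is half that of $(\mu+\mu^\dagger)/p$ and

$$
\nabla(A-B)=\frac{\mu+\mu^\dagger}{\gamma}\cdot\frac{1/p-1/p^\dagger}{\Omega}.
$$

By (4), the last ratio has modulus at most one, with $0/0=0$. Since $\gamma\ge\min(p,p^\dagger)/2$, the squared norms of $A\pm B$ are at most $C\iint\mu^2(1/p+1/p^\dagger)<\infty$. By (5),

$$
\mathcal D_S(A)+\mathcal D_S(B)\le\frac14\iint\Omega\big[(\mu-\mu^\dagger)^2+(\mu+\mu^\dagger)^2\big]=\iint\Omega\mu^2 .
$$

Finally, (4) gives

$$
\pi_{n-1}(y)\,\Omega(x,y)\le\Big|\frac1{\pi_n(x)}-\frac{w_n(y)}{\pi_{n-1}(x)}\Big|+4s\Big(\frac1{\pi_n(x)}+\frac{w_n(y)}{\pi_{n-1}(x)}\Big).
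$$

Integrate against $J(x)^2\pi_{n-1}(y)$. The claim follows from (2), $\pi_{n-1}(w_n)\le1+\chi_n$ and $4s\le2$. ∎

### C.3. Lifting a flow

**Proposition C.3.** *Let $h\in L^2(\pi_N)$ have mean zero. For every interval $I$ with $|I|\le T$,*

$$
\mathbb E\Big(\sum_{t\in I:\ N+t\text{ odd}}h(X_t^N)\Big)^2\le32\,\kappa\, T\operatorname{Res}(h).
$$

*Proof.* Take a flow with source $h$ and cost $\mathcal C$. Integrating (1) gives $\int J_n=0$ and $\pi_n(a_n)=\pi_n(b_n)$. For $n=0$ this common mean is zero. For $n\ge1$, subtracting it changes neither (1) nor $\mathcal C$. We may thus assume that all $a_n$ and $b_n$ are centred. Then $\hat K_n$ acts on them as $\lambda K_n$, and

$$
\sum_n\big(\|a_n\|^2+\|b_n\|^2\big)\le\frac{\mathcal C}{1-\lambda^2}\le T\mathcal C.\tag{8}
$$

At each site define $\Phi_{n,t}=W_{n,t}\,(a_n-\lambda K_nb_n)(X_t^n)$, and set $\Phi_{-1,t}=0$. Note that $\Phi_{N,t}=h(X_t^N)$. By (1),

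$$
\Phi_{n,t}-\Phi_{n-1,t+1}=W_{n,t}(\Delta_1+\Delta_2+\Delta_3),\tag{9}
$$

where

$$
\begin{aligned}
\Delta_1&=(a_n-\lambda K_nb_n)(X_t^n)-(\lambda K_na_n-b_n)(Y^n_{t+1}),\\
\Delta_2&=\frac{J_n}{\pi_n}(Y^n_{t+1})-w_n(X^n_{t+1})\frac{J_n}{\pi_{n-1}}(X^{n-1}_{t+1}),\\
\Delta_3&=\frac{J_n}{\pi_{n-1}}(X^{n-1}_{t+1})\big[w_n(X^n_{t+1})-\tilde w_n(Y^n_{t+2})\big].
\end{aligned}
$$

For $n=0$ we set $\Delta_2=\Delta_3=0$. The three terms correspond to the three updates of the site.

*First update.* $\Delta_1$ is the martingale term with $A=\lambda a_n$ and $B=b_n$, plus $T^{-1}q_n(X_t^n)$, where $q_n=a_n+K_nb_n$. The size is at most $\mathcal D_{\hat K_n}(a_n)+\mathcal D_{\hat K_n}(b_n)$.

*Second update.* $\Delta_2$ is the martingale term of Lemma C.2 with $J=J_n$.

*Third update.* With $\bar w=w_n-1$, take

$$
A=1+\sum_{i=0}^{k-1}K_n^{2i}\bar w,\qquad B=\sum_{i=0}^{k-2}K_n^{2i+1}\bar w .
$$

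Then $A-K_nB=w_n$ and $K_nA-B=\tilde w_n$. By the spectral theorem, $\mathcal D_{K_n}(A)$ and $\mathcal D_{K_n}(B)$ are each at most $\sum_{i<k}\|K_n^i\bar w\|^2$. So $\Delta_3$ is a martingale term of size at most
$$2\sum_{i<k}\operatorname{Var}_{\pi_n}(K_n^iw_n)\int \frac{J_n^2}{\pi_{n-1}}.$$

By the definition of $\eta_n$, the last two sizes add up to at most $\int J_n^2\omega_n$. Multiplication by $W_{n,t}$ increases each size by a factor of at most $\kappa$.

Now sum (9) over the sites with $t\in I=[t_1,t_2]$. With all sums restricted to sites, we obtain

$$
\sum_{t\in I}h(X_t^N)=\mathcal M+\frac1T\sum_{t\in I}\sum_nW_{n,t}\,q_n(X_t^n)-\sum_{n<N}\Phi_{n,t_1}+\sum_{n<N}\Phi_{n,t_2+1}.
$$

Here $\mathcal M$ is a sum of martingale terms for distinct updates, of total size at most $\kappa T\mathcal C$. Hence $\|\mathcal M\|\le\sqrt{2\kappa T\mathcal C}$. By Lemma C.1 and (8), each of the other three terms also has norm at most $\sqrt{2\kappa T\mathcal C}$. Square, and take the infimum over flows. ∎

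## Appendix D. Proofs of the main results

**Proof of Theorem 3.2.** Let $\bar f=f-\pi_N(f)$. If $N+t$ is even, then $X_{t+1}^N=Y_{t+1}^N$. So $\bar f(X_t^N)-K_N\bar f(X^N_{t+1})$ is a backward martingale difference, of variance at most $\|\bar f\|_\infty^2$.

Thus $\sum_{t\in I}\bar f(X_t^N)$ is the sum of at most $T$ such differences and of two sums of the form in Proposition C.3, with $h=\bar f$ and $h=K_N\bar f$. By Lemma A.2 and $\operatorname{Res}(1)\ge1$,

$$
\sigma_T^2(f)\le C\kappa\|f\|_\infty^2\operatorname{Res}(1).\tag{10}
$$

We have $\sum_n\|g_n^Z\|^2\le\sum_n\chi_n\le\Lambda_*$. Lemma A.1 and Proposition B.2 therefore give

$$
\operatorname{Res}(1)\le C\Gamma\big(\Lambda_*+\sigma_T^2(G)\big).\tag{11}
$$

Combining (10) and (11) proves the theorem. ∎

**Proof of Corollary 3.3.** Take $k=1$. Then $\eta_n\le8L/N\le8$, so $\Lambda_*\le9L$. Also $\kappa\le e^{L^2/N}\le e$. Finally, $\Gamma\le145$ in the first case and $\Gamma\le1+72/c$ in the second. ∎

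**Proof of Corollary 3.4.** Take $J=0$, $a_n=(I-\hat K_n^2)^{-1}g_n^Z$ and $b_n=\hat K_na_n$, with the inverse taken on centred functions. This is a flow with source $g^Z$. Its cost is at most
$$2\sum_n\sum_{i\ge0}\|K_n^ig_n^Z\|^2\le2\tau\sum_n\chi_n.$$
For every $k$, Lemma A.1 then gives

$$
\operatorname{Res}(1)\le C\Big(1+\Lambda+sN+\tau\sum_n\chi_n\Big).\tag{12}
$$

The hypothesis also implies that $\kappa\to1$ as $k\to\infty$. Apply (10). ∎

**Proof of Theorem 4.1.** In the signed model, distinct tours carry independent signs, and these are independent of the swaps. The sum of the signs over the visits in $I$ therefore has variance $\mathbb E\sum_jv_j(I)^2$.

(a) A flow on $\mathcal X$ lifts to the signed model with the same cost. Proposition C.3 and Lemma A.2, applied in that model, give $R_T\le32\kappa\operatorname{Res}(1)$. Now use (11), or use (12) with $k\to\infty$.

(b) Apply Proposition B.2 in the signed model, with $g_N$ equal to the sign and all other $g_n$ equal to zero. We obtain a flow of cost at most $C\Gamma R_T$. Its odd part under the sign flip is a flow with the same source and no larger cost.

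On odd functions, $\hat K_n$ acts as $\lambda K_n$ for $n\ge1$. Dividing by the sign thus gives a flow with source $1$ in the *killed network*, defined by replacing $\hat K_n$ with $\lambda K_n$ for $n\ge1$. The killed resistance therefore satisfies $\operatorname{Res}^\circ(1)\le C\Gamma R_T$.

The proof of Lemma A.2 also applies to the killed network, where $\|M\|_\infty\le\lambda<1$. So both resistances are given by (3). As $T\to\infty$, both kernels $M$ converge in supremum operator norm to the same kernel $M_\infty$, obtained by setting $\lambda=1$.

If $V$ is bounded below, then $w_n$ is bounded away from zero, and so is $\nu_n/\pi_n$. From every point of the copy $b_n$, the walk of $M_\infty$ then moves towards $b_{n-1}$ with probability bounded away from zero. Hence $\|M_\infty^{2N+1}\|_\infty<1$, and $I-M_\infty$ is invertible.

By continuity of inversion, $\operatorname{Res}(1)$ and $\operatorname{Res}^\circ(1)$ have the same limit as $T\to\infty$. This limit is at most $C\Gamma R_\infty$. The two claims follow from Lemma A.1 and (10). ∎

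**Proof of Theorem 4.2.** Let a fair coin $\iota$ choose between the initial distributions $\bar\mu$ and $\bar\pi$. Call a replica *new* if its tour began after iteration $t-T$, and *old* otherwise. The record determines which chains hold new replicas.

We claim that, given the record so far, the states of the new replicas are independent of the pair formed by $\iota$ and the states of the old replicas. This is trivial at time $t-T$, and each step preserves it:

- Exploration acts independently on the two groups. It also discards one state and adds an independent new draw.
- Revealing the energies conditions each group on a function of itself.
- The swap decisions depend only on the revealed energies and on independent randomness.

Let $E$ be the event that the replica in chain $N$ at time $t$ is new. By the claim, for each measurable $A$, the conditional probability of $E\cap\{X_t^N\in A\}$ given the record is the same function under both initial distributions. Therefore

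$$
\pi_N(A)-\mathbb P_{\bar\mu}(X_t^N\in A)\le\delta_{t,T}(\bar\mu)+\mathbb P_{\bar\pi}(E^c).
$$

It remains to bound the last term. At stationarity, let $r(j)$ be the probability that the tour making a given visit was already present $j$ iterations earlier. This is non-increasing in $j$. If $N+t$ is even, the same replica occupies chain $N$ at times $t$ and $t+1$. So $\mathbb P_{\bar\pi}(E^c)\le r(T)$ for either parity of $t$.

The $N+1$ tours present at time $0$ make on average at least $\lfloor T/2\rfloor r(T)\ge Tr(T)/3$ visits during $[1,T]$. By Cauchy–Schwarz, this mean is at most $\sqrt{(N+1)TR_T}$. Hence $r(T)\le3\sqrt{(N+1)R_T/T}$. Taking the supremum over $A$ completes the proof. ∎
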